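# The Price of Decoupling: Tight Bounds for Training-Free Guided Diffusion with Log-Sobolev Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free guidance combines a pretrained diffusion prior with a differentiable loss, and decoupled methods such as ADMMDiff alternate between the two. We determine how many alternations are needed to sample the posterior. We assume that the loss has a Lipschitz gradient, that the posterior satisfies a log-Sobolev inequality, and that an $e^{O(d)}$-warm start is given in dimension $d$. Let $\kappa\ge1$ bound the product of the two constants. One call to the prior is one exact run of its reverse diffusion, from any point and noise level.

For an arbitrary prior, $\widetilde O(\kappa d)$ calls give high accuracy in total variation. Conversely, when $\kappa$ is at most polynomial in $d$, every method needs $\widetilde\Omega(\kappa d)$ sequential rounds in the worst case. This holds even for a known convex loss, with polynomially many calls per round and denoisers of any inverse-polynomial accuracy. If the denoising distributions are sub-Gaussian at $\Lambda$ times the noise variance, where $\log d\lesssim\Lambda\le d$, the complexity is $\widetilde\Theta(\kappa\sqrt{\Lambda d})$. At fixed $\kappa$, Wasserstein error $\varepsilon\sqrt d$ for arbitrary priors costs $\widetilde\Theta(\varepsilon^{-2})$ calls, for all small $\varepsilon\ge d^{-1/2}$.

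## 1. Introduction

An unconditional diffusion model can be reused for many conditional tasks. Given its distribution $p$ and a loss $g$ that measures violation of a condition, the goal is to sample the posterior
$$\pi(d\mathbf x)\propto e^{-g(\mathbf x)}\,p(d\mathbf x)$$
without retraining. Many methods add a weighted gradient of $g$ to the reverse diffusion [2]. Zhang et al. [1] instead give the prior and the loss separate variables $\mathbf x$ and $\mathbf z$, and couple them by the Alternating Direction Method of Multipliers (ADMM). Split Gibbs samplers [3–5] follow the same pattern with random updates.

The analysis in [1] concerns stationary points of the log-posterior under a smooth prior. It leaves open how much work decoupling requires when the goal is the conditional *distribution*, and when the prior, like a distribution of images, has no useful curvature bound. Some assumption is needed, since posterior sampling is cryptographically hard in general [6]. We use the standard sufficient condition for fast mixing, a log-Sobolev inequality for $\pi$.

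The closest positive result is due to Liu and Chewi [7]. They obtain $\widetilde O(\kappa\sqrt d)$ calls when the prior is log-concave. One might hope for much less. Unconditional generation takes a single call, and smooth log-Sobolev targets can be sampled with $d^{o(1)}$ gradient queries at fixed condition number and accuracy [8, 9]. A guided sampler can also use all noise levels, dual variables, momentum and many particles.

We show that, in the worst case, none of these removes the dependence on dimension, and we identify that dependence. Under the assumptions of Section 3, and up to logarithmic factors, our bounds are as follows.

| Prior | Accuracy | Calls that suffice | Rounds that are necessary |
|---|---|---|---|
| arbitrary | total variation | $\kappa d$ | $\kappa d$ |
| $\Lambda$-concentrated, $\log d\lesssim\Lambda\le d$ | total variation | $\kappa\sqrt{\Lambda d}$ | $\kappa\sqrt{\Lambda d}$ |
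| arbitrary | $W_2\le\varepsilon\sqrt d$, small $\varepsilon\ge d^{-1/2}$ | $\kappa^2/\varepsilon^2$ | $\kappa/\varepsilon^2$ |

In the lower bounds, $\kappa$ and the batch size may be any polynomials in $d$ for the first two rows, and in $1/\varepsilon$ for the third. The lower bound is the main contribution. The matching algorithm has the $\mathbf x$-update of ADMM and adapts the sampler of [7] to priors without convexity.

## 2. Preliminary

### 2.1. Diffusion Model

Let $p$ be any probability measure on $\mathbb R^d$. Its *denoising distribution* at noise variance $s>0$ is
$$Q_s(\mathbf y)(d\mathbf x)\propto \exp\!\Big(-\frac{\|\mathbf x-\mathbf y\|^2}{2s}\Big)\,p(d\mathbf x).$$
The exact reverse diffusion started from $\mathbf y$ at level $s$ outputs a sample of $Q_s(\mathbf y)$. This operation is also called a restricted Gaussian oracle [10]. The mean of $Q_s(\mathbf y)$ is the Tweedie denoiser. Its covariance divided by $s$ is the Jacobian of that denoiser.

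For $\Lambda\ge1$, we call $p$ **$\Lambda$-concentrated** if, under every $Q_s(\mathbf y)$, every Lipschitz function $\varphi$ satisfies
$$\mathbb E\,e^{\varphi-\mathbb E\varphi}\le \exp\big(\Lambda s\,\mathrm{Lip}(\varphi)^2/2\big).$$
Log-concave priors are $1$-concentrated. We write $\Lambda=\infty$ when nothing is assumed.

### 2.2. Log-Sobolev Inequality

Write $\mathrm{Ent}(f)=\mathbb E f\log f-\mathbb Ef\log\mathbb Ef$. A law $\pi$ satisfies $\mathrm{LSI}(s)$ if $\mathrm{Ent}_\pi(\varphi^2)\le 2s\,\mathbb E_\pi\|\nabla\varphi\|^2$ for all bounded $C^1$ functions $\varphi$. It need not have a density. We use three standard facts [11].

- **(F1)** A $(1/s)$-strongly log-concave law satisfies $\mathrm{LSI}(s)$, and its mean squared distance from its mode is at most $sd$. A product satisfies the inequality with the largest constant of its factors. Reweighting by a function whose maximum is at most $A$ times its minimum multiplies the constant by at most $A$.
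- **(F2)** $\mathrm{LSI}(s)$ implies $\mathbb E_\pi e^{\varphi-\mathbb E_\pi\varphi}\le e^{s\,\mathrm{Lip}(\varphi)^2/2}$ and $W_2^2(\mu,\pi)\le2s\,\mathrm{KL}(\mu\|\pi)$.
- **(F3)** On any probability space, $\mathrm{Ent}((f+a)^2)\le\mathrm{Ent}(f^2)+2\,\mathbb Ef^2$ for every constant $a$.

The letters $c$ and $C$ denote positive absolute constants.

## 3. Conditional Generation with a Decoupled Prior

We rescale space so that the log-Sobolev constant is one, and assume the following.

- **(A1)** $\nabla g$ is $\kappa$-Lipschitz, with $\kappa\ge1$. The loss need not be convex.
- **(A2)** The posterior $\pi$ is well defined and satisfies $\mathrm{LSI}(1)$.
- **(A3)** We can sample a law $\mu_0$ with $\mu_0\le M\pi$.

A *call* at $(\mathbf y,s)$ returns an independent sample of $Q_s(\mathbf y)$. An algorithm with $T$ *rounds* and *batch size* $B$ makes up to $B$ calls in each round, chosen from the answers of earlier rounds. We count only access to the prior.

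For the lower bound we allow more access. Call a family $\widetilde Q_s(\mathbf y)$ **$\gamma$-accurate** if, for all $(\mathbf y,s)$, it differs from $Q_s(\mathbf y)$ by at most $\gamma$ in total variation, $\gamma\sqrt s$ in mean, and $\gamma s$ in covariance (operator norm). An *enriched call* returns an exact sample together with a complete description of $\widetilde Q_s(\mathbf y)$. It therefore supplies the denoiser and its Jacobian to high accuracy.

Both of our samplers rest on one descent inequality.

**Proposition 1.** *Let $\hat\pi$ be a probability measure, let $\nabla U$ be $\frac1{2\eta}$-Lipschitz, and put*
$$k_{\mathbf x}(d\mathbf y)\propto\exp\big(-U(\mathbf y)-\|\mathbf y-\mathbf x\|^2/2\eta\big)\,d\mathbf y.$$
*Consider one Gibbs sweep $\mathbf x\to\mathbf y\to\mathbf x'$ for the joint law $\hat\pi(d\mathbf x)k_{\mathbf x}(d\mathbf y)$. If the law $\mu$ of $\mathbf x$ has a bounded density with respect to $\hat\pi$, then the law $\mu'$ of $\mathbf x'$ has a bounded, positive, smooth density $f$, and*
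$$\mathrm{KL}(\mu'\|\hat\pi)+\frac\eta4\,\mathbb E_{\mu'}\|\nabla\log f\|^2\le\mathrm{KL}(\mu\|\hat\pi).$$

*Remarks.* For $U=0$ this is a form of the contraction of the proximal sampler [10, 12]. We include a short proof because $\hat\pi$ may be singular.

## 4. Algorithm and Theoretical Analysis

> **Algorithm 1: Decoupled posterior sampling**
>
> **Input:** $\mathbf x\sim\mu_0$, step $\eta$, penalty $\rho=1/\eta+\kappa$, integers $T,J$.
>
> Repeat $T$ times:
> 1. *Update of $\mathbf z$.* Draw $\mathbf z\sim\mathcal N(\mathbf x,\eta\mathbf I)$.
> 2. *Update of the dual variable.* Set $\boldsymbol\nu=\nabla g(\mathbf z)$ and
> $$r(\mathbf x')=g(\mathbf z)+\langle\boldsymbol\nu,\mathbf x'-\mathbf z\rangle+\tfrac\kappa2\|\mathbf x'-\mathbf z\|^2-g(\mathbf x').$$
> 3. *Update of $\mathbf x$.* Draw $\mathbf x^0,\dots,\mathbf x^J$ independently from $Q_{1/\rho}(\mathbf z-\boldsymbol\nu/\rho)$ and set $\mathbf x=\mathbf x^0$. For $j=1,\dots,J$, replace $\mathbf x$ by $\mathbf x^j$ with probability $\min\{1,e^{r(\mathbf x^j)-r(\mathbf x)}\}$.
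>
> **Output:** $\mathbf x$.

**Convergence analysis.** The first result gives high accuracy for every prior.

**Theorem 1.** *Assume (A1)–(A3), and let $p$ be $\Lambda$-concentrated with $1\le\Lambda\le\infty$. Let $\varepsilon\in(0,1)$ and $D_0=d+\log M$. With suitable parameters, Algorithm 1 has total variation error at most $\varepsilon$ and uses*
$$\kappa\,\min\{D_0,\sqrt{\Lambda D_0}\}\cdot\mathrm{polylog}(2\kappa D_0/\varepsilon)$$
*calls and evaluations of $g$ and $\nabla g$.*

*Remarks.* The linearized proposal and the independent Metropolis correction come from [7]. The use of concentration to enlarge the step goes back to [13]. Our proposal uses a quadratic *upper* bound on $g$. This prevents distant mass of the prior from capturing the proposals, so convexity is not needed.

If an error per coordinate is acceptable, the dimension disappears.

**Theorem 2.** *Assume (A1)–(A3) with $\log M\le d$, and let $\varepsilon\in(0,1)$. For an arbitrary prior, $O(\kappa^2\varepsilon^{-2}\log(2/\varepsilon))$ calls produce a law $\mu$ with $\mathrm{KL}(\mu\|\pi)\le\varepsilon^2d/2$, and hence $W_2(\mu,\pi)\le\varepsilon\sqrt d$.*

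*Remarks.* The method is a split Gibbs sampler in which $g$ is replaced by its inverse Moreau envelope. Between calls it draws from a well-conditioned log-concave law that involves only $g$.

**Optimality.** Our main result shows that Theorem 1 cannot be improved beyond logarithmic factors.

**Theorem 3.** *Let $\kappa,B\ge1$, $\gamma\in(0,1]$ and $\lambda=\log(\kappa dB/\gamma)$. Suppose that $d\ge\max\{C,\lambda^{14}\}$ and $C\lambda\le\Lambda\le d$. There are a fixed convex loss $g$, a fixed law $\mu_0$ and a random pair $(p,\widetilde Q)$ with the following properties.*

1. *For every realization, (A1)–(A3) hold with $M=8$, the prior is $\Lambda$-concentrated, and $\widetilde Q$ is $\gamma$-accurate.*
2. *Consider any algorithm that knows $g$ and $\mu_0$, has unlimited computation, and makes $B$ enriched calls in each of*
$$T\le c\,\kappa\sqrt{\Lambda d}\,/\,\lambda^{7}$$
*rounds. Its output law $\mu$ satisfies*
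$$\mathbb E\,\mathrm{TV}(\mu,\pi)\ge\tfrac12,\qquad \mathbb E\,W_1(\mu,\pi)\ge c/\sqrt\lambda,$$
*where the expectation is over the instance.*

*Remarks.* Taking $\Lambda=d$ gives $\widetilde\Omega(\kappa d)$. The failure is visible in a simple statistic: the proof shows that the algorithm cannot determine the sign of one coordinate of the posterior mean.

The construction has two parts. A *gate* uses a rapidly oscillating term of the loss to favor a region of tiny prior probability. Gaussian noise erases the oscillation, so no query at high noise can select that region, wherever it is centered. Behind the gate lies a *maze*, a layered random graph in which forward and backward edges look alike. A query at low noise reveals only a few edges. The maze has about $(\kappa\sqrt{\Lambda d})^{1/2}$ layers, which is few enough for (A2). Crossing it takes about the square of that number of rounds.

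**Corollary 1.** *Let $\varepsilon\in(0,1)$ and $\lambda_\varepsilon=\log(3\kappa B/\varepsilon)$. Suppose that $d^{-1/2}\le\varepsilon\le c\lambda_\varepsilon^{-8}$. An algorithm with batch size $B$ that achieves $W_2\le\varepsilon\sqrt d$ on all instances of Theorem 2 needs at least $c\,\kappa\varepsilon^{-2}\lambda_\varepsilon^{-8}$ rounds.*

*Remarks.* At fixed $\kappa$, the best worst-case error per coordinate after $T$ calls is thus $T^{-1/2}$, up to logarithms, until $T$ is about $d$. Beyond that point, high accuracy costs only logarithmic factors.

## 5. Related Works

### 5.1. Training-Free Guided Diffusion

Split Gibbs sampling [3] was combined with diffusion priors in [4, 5], among others. At a fixed penalty it targets a smoothed posterior. For quadratic losses the bias can be removed by Gaussian deconvolution [14, 15]. Proposals that treat the prior exactly and linearize the loss appear in [16] for Gaussian priors and in [7, 17] for log-concave priors. Liu and Chewi [7] also treat log-Sobolev posteriors, with a log-concave prior. Theorem 1 recovers their dependence on $\kappa$ and $d$ when $\Lambda=1$ and $\log M=\widetilde O(d)$.

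### 5.2. Lower Bounds for Sampling

Gupta et al. [6] prove cryptographic hardness of posterior sampling without an isoperimetric assumption. They also place information in fine periodic structure. The fact that Gaussian noise erases such structure is the smoothing phenomenon of lattice theory [18].

Xun and Price [19] prove a $\widetilde\Omega(\sqrt d)$ bound for unconditional generation from inexact scores, and Kou and Wang [20] study parallel rounds with inexact scores. Theorem 3 holds even when reverse diffusions are sampled exactly, so it isolates the cost of guidance.

For gradient oracles, Zhou and Suzuki [21] show that linear dependence on $\kappa$ is necessary under a log-Sobolev inequality, and Dogariu [22] proves parallel lower bounds for log-concave sampling. Our maze borrows random vertex names and tree-like exploration from the glued-trees argument of Childs et al. [23].

## 6. Conclusion and Future Work

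For smooth losses and log-Sobolev posteriors, guiding an arbitrary diffusion prior from an $e^{O(d)}$-warm start costs $\widetilde\Theta(\kappa d)$ reverse diffusions. Polynomial batch sizes do not reduce the number of rounds beyond logarithmic factors.

Several questions are not settled here. The hard priors are not log-concave, so we do not show that $\sqrt d$ is optimal for log-concave priors. Theorem 2 and Corollary 1 differ by a factor of $\kappa$. The upper bounds count reverse diffusions rather than single network evaluations. Finally, the lower bound covers exact samples and very accurate denoisers, but not denoisers given with infinite precision.

## Appendix A. Theoretical Analysis

### A.1. Proof of Proposition 1

Let $\psi$ be the density of the law of $\mathbf y$ with respect to its stationary law. It is bounded, and $\mathrm{Ent}(\psi)\le\mathrm{KL}(\mu\|\hat\pi)$ by data processing. The density of $\mu'$ is $f(\mathbf x)=\int\psi\,dk_{\mathbf x}$, which is bounded, positive and smooth.

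Put $k'_{\mathbf x}=\psi k_{\mathbf x}/f(\mathbf x)$. The chain rule gives
$$\mathrm{Ent}(\psi)=\mathrm{KL}(\mu'\|\hat\pi)+\mathbb E_{\mu'}\mathrm{KL}(k'_{\mathbf x}\|k_{\mathbf x}).$$
Differentiating $f$ shows that $\eta\nabla\log f(\mathbf x)$ is the mean of $k'_{\mathbf x}$ minus the mean of $k_{\mathbf x}$. Since $k_{\mathbf x}$ satisfies $\mathrm{LSI}(2\eta)$, (F2) gives $\eta^2\|\nabla\log f\|^2\le4\eta\,\mathrm{KL}(k'_{\mathbf x}\|k_{\mathbf x})$. ∎

### A.2. Proof of Theorem 1

Set $\delta=(\varepsilon/(2\kappa D_0))^{C}$ for a large $C$, so that $\delta\le1/10$. Let $D=D_0+\log(1/\delta)$ and $J=\lceil8\log(1/\delta)\rceil$, and choose
$$\frac1\eta=16\kappa\min\Big\{D,\sqrt{\Lambda D\log(1/\delta)}\Big\},\qquad T=\Big\lceil\frac4\eta\log\frac{2(1+\log M)}{\varepsilon^2}\Big\rceil.$$

**Step 1. The ideal chain.** Replace the $\mathbf x$-update by an exact draw from $\Pi_{\mathbf z}\propto e^{-\|\mathbf x-\mathbf z\|^2/2\eta}\pi(d\mathbf x)$. By Proposition 1 with $U=0$ and (A2), each iteration divides the KL divergence from $\pi$ by at least $1+\eta/2$. Pinsker's inequality bounds the final total variation error by $\varepsilon/2$. Every iterate of this chain has law at most $M\pi$.

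**Step 2. Localization.** Let $q=Q_{1/\rho}(\mathbf z-\boldsymbol\nu/\rho)$. Then $\Pi_{\mathbf z}\propto e^rq$, and (A1) gives
$$0\le r(\mathbf x)\le\kappa\|\mathbf x-\mathbf z\|^2,\qquad\|\nabla r(\mathbf x)\|\le2\kappa\|\mathbf x-\mathbf z\|.$$
Let $\mathcal B$ be the ball of radius $4\sqrt{\eta D}$ around $\mathbf z$. Call $\mathbf z$ *good* if $\Pi_{\mathbf z}(\mathcal B^c)\le e^{-2D}$. At stationarity,
$$\mathbb E\,\Pi_{\mathbf z}(\mathcal B^c)=\mathbb P(\chi^2_d>16D)\le2^{d/2}e^{-4D}.$$
By Markov's inequality, each $\mathbf z$ of the ideal chain fails to be good with probability at most $Me^{-D}\le\delta$.

On $\mathcal B$ we have $r\le16\kappa\eta D\le D$. For good $\mathbf z$, the inequality $r\ge0$ therefore gives
$$q(\mathcal B^c)=\frac{\mathbb E_{\Pi_{\mathbf z}}[e^{-r}\mathbf 1_{\mathcal B^c}]}{\mathbb E_{\Pi_{\mathbf z}}[e^{-r}]}\le2e^{D}e^{-2D}\le\delta.$$

**Step 3. Bounded weights.** For good $\mathbf z$ we find a set $\mathcal G$ on which $r$ varies by at most $2$, with $q(\mathcal G^c)\le2\delta$ and $\Pi_{\mathbf z}(\mathcal G^c)\le7\delta$.

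If $1/\eta=16\kappa D$, take $\mathcal G=\mathcal B$. Otherwise, extend $r|_{\mathcal B}$ to an $8\kappa\sqrt{\eta D}$-Lipschitz function on $\mathbb R^d$ and subtract its $q$-mean. Call the result $\tilde r$. Under $q$ it is sub-Gaussian with variance proxy $64\kappa^2\eta^2\Lambda D=1/(4\log(1/\delta))$, so $q(|\tilde r|>1)\le2\delta^2$.

Take $\mathcal G=\mathcal B\cap\{|\tilde r|\le1\}$. Then $q(\mathcal G^c)\le2\delta$, and Cauchy–Schwarz gives
$$\Pi_{\mathbf z}(\mathcal B\setminus\mathcal G)\le\frac{(2\delta^2\,\mathbb E_qe^{2\tilde r})^{1/2}}{e^{-1}q(\mathcal G)}\le6\delta.$$

**Step 4. Coupling.** All proposals lie in $\mathcal G$ except with probability $2(J+1)\delta$. Conditionally on this event, the inner loop is an independent Metropolis chain for $\Pi_{\mathbf z}(\cdot\mid\mathcal G)$ with proposal $q(\cdot\mid\mathcal G)$. Its kernel dominates $e^{-2}$ times its target, so its error after $J$ steps is at most $(1-e^{-2})^J\le\delta$.

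Algorithm 1 can thus be coupled to the ideal chain with failure probability at most $T(2J+11)\delta$. This is at most $\varepsilon/2$ when $C$ is large. The number of calls is $T(J+1)$. ∎

### A.3. Proof of Theorem 2

Let $\eta=\varepsilon^2/(56\kappa^2)$ and
$$U(\mathbf y)=\max_{\mathbf z}\big\{g(\mathbf z)-\|\mathbf z-\mathbf y\|^2/2\eta\big\}.$$
The maximizer solves $\mathbf y=\mathbf z-\eta\nabla g(\mathbf z)$ and is $2$-Lipschitz in $\mathbf y$. Hence $\nabla U(\mathbf y)=\nabla g(\mathbf z)$ is $2\kappa$-Lipschitz. Moreover, $U(\mathbf y)+\|\mathbf y-\mathbf x\|^2/2\eta$ has minimum value $g(\mathbf x)$, attained at $\mathbf y^*=\mathbf x-\eta\nabla g(\mathbf x)$.

Alternate $\mathbf y\sim k_{\mathbf x}$ and $\mathbf x\sim Q_\eta(\mathbf y)$. This is the Gibbs sampler of Proposition 1 for $\hat\pi\propto e^{-\hat g}p$, where $e^{-\hat g(\mathbf x)}$ is the normalizing constant of $k_{\mathbf x}$.

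Comparison with Gaussians of precision $1/\eta\pm2\kappa$ shows that $\hat g-g$ varies by at most
$$\frac d2\log\frac{1+2\kappa\eta}{1-2\kappa\eta}\le3\kappa\eta d.$$
Integration by parts gives $\nabla\hat g(\mathbf x)=\mathbb E_{k_{\mathbf x}}\nabla U$, whereas $\nabla g(\mathbf x)=\nabla U(\mathbf y^*)$. By (F1), $\|\nabla\hat g-\nabla g\|^2\le8\kappa^2\eta d$.

Let $\mu_j=f_j\hat\pi$ be the law of the $j$-th iterate. For $j\ge1$, (A2) gives
$$\mathrm{KL}(\mu_j\|\hat\pi)\le\mathrm{KL}(\mu_j\|\pi)+3\kappa\eta d\le\mathbb E_{\mu_j}\|\nabla\log f_j\|^2+11\kappa^2\eta d.$$
Put $\Delta_j=\mathrm{KL}(\mu_j\|\hat\pi)-11\kappa^2\eta d$. Proposition 1 yields $(1+\eta/4)\Delta_j\le\Delta_{j-1}$, and $\Delta_0\le d$. Therefore
$$\mathrm{KL}(\mu_T\|\pi)\le d(1+\eta/4)^{-T}+14\kappa^2\eta d.$$
Take $T=\lceil(8/\eta)\log(4/\varepsilon^2)\rceil$. The Wasserstein bound follows from (F2). ∎

### A.4. Proof of Theorem 3

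We first isolate the graph problem. A **maze** has levels $0,\dots,H$, each with $S$ vertices. Consecutive levels are joined by two uniformly random perfect matchings, all independent. Each vertex has an independent *name* $\mathbf v$, uniform on the unit sphere of $\mathbb R^n$.

Initially, only the names at level $0$ are known. *Expanding* a known vertex returns the unordered list of the names of its neighbors, with multiplicity. These vertices then become known.

**Lemma 1.** *Let $H\ge40$ be a multiple of $20$. Suppose an algorithm makes at most $N\le S/10$ expansions in $T$ rounds, each at a vertex known at the start of the round. The probability that it discovers a vertex of level at least $H/10$ is at most*
$$40N^2/S+32N^2\exp\big(-H^2/(7200T)\big).$$

*Proof.* Expose edges only when they are needed. Call a vertex *used* once it has been expanded or returned. At most $4N$ edges are exposed, and at most $5N$ vertices are used. Each new edge leads to a used vertex with probability at most $5N/(S-5N)$.

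Up to probability $40N^2/S$, we may therefore pass to an ideal process. There, a new edge to a positive level creates a new vertex with a fresh name, and a new edge to level $0$ leads to a uniform unused vertex. The exposed graph is a forest rooted at level $0$. Expanding an interior vertex creates three children. Two continue in the direction in which that vertex was entered, and one reverses it. Given the three names, the reversing child is uniform among them.

Put $h=H/20$. To reach level $2h$, some vertex at level $h$ must acquire a descendant whose level differs from $h$ by $h$. Fix $i\le4N$. Condition on the history, including all levels, up to the creation of the $i$-th new vertex, and suppose that this vertex has level $h$.

Modify the process so that all its descendants behave as interior vertices with fresh names, with levels ranging over $\mathbb Z$. The modification has no effect until a descendant reaches level $0$ or $2h$. In the modified process, the whole transcript is independent of which children reverse direction in this subtree.

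Condition on that transcript. The subtree has at most $4N$ vertices and depth at most $T$. Along each path, the level increments $X_j\in\{\pm1\}$ satisfy $\mathbb E[X_j\mid X_0,\dots,X_{j-1}]=X_{j-1}/3$, where $X_0$ is the entering direction. Hence
$$\sum_{j=1}^k\Big(X_j-\frac{X_{j-1}}3\Big)=\frac23\sum_{j=1}^kX_j+\frac{X_k-X_0}3$$
is a martingale whose increments have conditional range $2$.

A displacement of $h$ forces this martingale to have absolute value at least $h/3$. By the Azuma–Hoeffding inequality, this has probability at most $2e^{-h^2/(18T)}$. A union bound over the descendants and over $i$ completes the proof. ∎

We now prove the theorem. Below, $o(1)$ tends to zero as $d\to\infty$, uniformly in the other parameters.

**Step 1. The instance.** Let $n=\lceil C_1\lambda\rceil$ for a large absolute constant $C_1$. Put $m=d-n-1$ and $S=\lceil e^{4\lambda}\rceil$, and define
$$\theta=\frac{\sqrt{\Lambda/d}}{1280n^2},\qquad\beta=\frac{40n}{m\theta},\qquad\omega^2=\frac\kappa{2\beta},$$
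$$s_*=\frac n{\omega^2},\qquad\sigma^2=20s_*,\qquad\ell^2=2n\sigma^2.$$
Let $H$ be the largest multiple of $20$ with $18(H+1)^2\ell^2\le1/n$, and put $\tau=H\ell$. The assumptions on $d$ and $\Lambda$ give
$$H^2\asymp\frac{\kappa\sqrt{\Lambda d}}{\lambda^6}\to\infty,\qquad\tau\asymp\lambda^{-1/2},\qquad\frac1d\le\beta\le\frac1{100},\qquad s_*\le\frac1{10\kappa}.\tag{A.1}$$

Draw a maze with these parameters and an independent uniform sign $\varsigma$. The maze has at most $e^{6\lambda}$ vertices. For a uniform unit vector $\mathbf v$ and a fixed unit vector $\mathbf e$,
$$\mathbb P(\langle\mathbf v,\mathbf e\rangle>t)\le e^{-nt^2/2}.\tag{A.2}$$
So with probability $1-o(1)$, all distinct names satisfy $|\langle\mathbf v,\mathbf v'\rangle|\le1/800$. The instance is conditioned on this event. This changes the probabilities below by $o(1)$.

We define a law $\alpha$ on a latent point $\zeta$ that carries parameters $(t,\mathbf w,h)\in\mathbb R\times\mathbb R^n\times\mathbb R$. It has three parts.

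- The *gate* has mass $1/8$. Here $t$ is uniform on $[0,\theta]$, while $\mathbf w=0$ and $h=0$.
- The *hub* is an atom of mass $1/8$ at $(\theta,0,0)$.
- The *edges* have mass $3/4$, divided equally among $H+1$ layers and uniformly within each layer. Layer $0$ consists of $S$ edges joining the hub to level $0$. Layer $i\ge1$ consists of the $2S$ edges between levels $i-1$ and $i$.

A vertex with name $\mathbf v$ at level $i$ has parameters $(\theta,\ell\mathbf v,\varsigma\ell(i-H/2)_+)$. Each edge is a copy of $[0,1]$, along which the parameters are interpolated linearly.

Write $\mathbf x=(\mathbf a,\mathbf u,b)\in\mathbb R^m\times\mathbb R^n\times\mathbb R$. Let $P_0=\mathcal N(0,\frac1{10\kappa})$ and $e_0=\mathbb E_{P_0}\cos\omega a\in(0,1)$, and put
$$P_t(da)=\big(1+t(\cos\omega a-e_0)\big)P_0(da).$$
The factor lies in $[\frac12,\frac32]$. Define
$$\pi_\zeta=P_t^{\otimes m}\otimes\mathcal N\big(\mathbf w,\sigma^2\mathbf I\ \big|\ \|\mathbf u\|\le2\ell\big)\otimes\mathcal N\big(h,\tau^2\ \big|\ |b|\le\tau\big),$$
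$$\pi=\int\pi_\zeta\,\alpha(d\zeta),\qquad g(\mathbf x)=\sum_{j=1}^m\Big(\frac\kappa4a_j^2-\beta\cos\omega a_j\Big),\qquad p\propto e^g\pi.$$
The measure $e^g\pi$ is finite, and $\pi$ is the posterior of $p$. Since $\beta\omega^2=\kappa/2$, we have $0\preceq\nabla^2g\preceq\kappa\mathbf I$. Take $\mu_0=\pi_{\rm hub}\le8\pi$. Neither $g$ nor $\mu_0$ depends on the maze or the sign.

**Step 2. The posterior satisfies (A2).** By (F1), every $\pi_\zeta$ satisfies $\mathrm{LSI}(1/2)$. Fix a bounded $C^1$ function $\varphi$, which we may assume is bounded away from zero. Put
$$F(\zeta)^2=\mathbb E_{\pi_\zeta}\varphi^2,\qquad G(\zeta)=\mathbb E_{\pi_\zeta}\|\nabla\varphi\|^2,\qquad\mathcal E=\mathbb E_\alpha G.$$
The decomposition of entropy gives $\mathrm{Ent}_\pi(\varphi^2)\le\mathcal E+\mathrm{Ent}_\alpha(F^2)$. It remains to show that $\mathrm{Ent}_\alpha(F^2)\le\mathcal E$.

We first bound the derivative of $F$ along an edge. The gradient $\nabla_{\mathbf w}F^2$ equals $F^2/\sigma^2$ times the shift in the mean of $\mathbf u$ when $\pi_\zeta$ is reweighted by $\varphi^2/F^2$. By convexity of entropy and (F1), the reweighted $\mathbf u$-marginal has KL divergence at most $2\sigma^2G/F^2$ from the original one. By (F2), the shift is at most $2\sigma^2\sqrt G/F$.

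Hence $\|\nabla_{\mathbf w}F\|\le\sqrt G$, and likewise $|\partial_hF|\le\sqrt G$. Along an edge, $\mathbf w$ moves at speed at most $2\ell$ and $h$ at speed at most $\ell$. Thus
$$|F'|^2\le9\ell^2G.\tag{A.3}$$

For the gate, let $v=1/(10\kappa)$, and let $a,a'$ be independent with law $P_0$. The Gaussian covariance identity reads
$$\mathrm{Cov}_{P_0}(\psi,\cos\omega a)=-v\omega\int_0^1\mathbb E\Big[\psi'(a)\sin\omega\big(ra+\sqrt{1-r^2}\,a'\big)\Big]dr.$$
Averaging over $a'$ multiplies the sine by $e^{-\omega^2v(1-r^2)/2}$, whose integral over $r$ is at most $2/(\omega^2v)$. Therefore
$$|\partial_t\mathbb E_{P_t}\psi|=|\mathrm{Cov}_{P_0}(\psi,\cos\omega a)|\le\frac2\omega\mathbb E_{P_0}|\psi'|\le\frac4\omega\mathbb E_{P_t}|\psi'|.$$
Apply this to $\varphi^2$ in each of the $m$ coordinates and use Cauchy–Schwarz. We obtain $|\partial_tF|^2\le16mG/\omega^2$.

Let $F_0=F(\mathrm{hub})$. Since $16\theta^2m/\omega^2=1280\theta n/\kappa\le1/n$, every point of the gate satisfies
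$$(F-F_0)^2\le\tfrac1n\,\mathbb E_\alpha[G\mid\text{gate}].$$

Join a point on an edge to the hub by descending its own edge, then the first matching of each lower layer, and finally layer $0$. This path has at most $H+1$ edges. For a uniform starting point in a given layer, the edge used in each layer has a law at most twice the uniform law. By (A.3) and Cauchy–Schwarz,
$$\mathbb E_\alpha[(F-F_0)^2\mid\text{edges}]\le18(H+1)^2\ell^2\,\mathbb E_\alpha[G\mid\text{edges}]\le\tfrac1n\,\mathbb E_\alpha[G\mid\text{edges}].$$
For a single starting point, the same bound holds with an extra factor $S$.

Thus $f=(F-F_0)^2$ satisfies $\mathbb E_\alpha f\le\mathcal E/n$ and $\sup f\le8S\mathcal E/n$. The function $x\mapsto x\log(8S\mathcal E/(nx))$ is increasing on $(0,\mathcal E/n]$, so
$$\mathrm{Ent}_\alpha(f)\le\mathbb E_\alpha f\cdot\log\frac{\sup f}{\mathbb E_\alpha f}\le\frac{\mathcal E}n\log(8S).$$
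By (F3), $\mathrm{Ent}_\alpha(F^2)\le(\log(8S)+2)\mathcal E/n\le\mathcal E$.

**Step 3. The prior is $\Lambda$-concentrated.** The law $Q_s(\mathbf y)$ is a mixture over $\zeta$ of the product laws proportional to $e^{g-\|\mathbf x-\mathbf y\|^2/2s}\pi_\zeta$.

In each component, $a_j$ has a Gaussian law of variance at most $s$, reweighted by a function whose maximum is at most four times its minimum. The law of $(\mathbf u,b)$ is $(1/s)$-strongly log-concave. So every component satisfies $\mathrm{LSI}(4s)$.

Compare two components. Their log-density ratio varies by $O(\theta)$ in each $a_j$, which contributes $O(\theta^2)$ to the KL divergence. It varies by $O(n)$ in $(\mathbf u,b)$. The total divergence is therefore $O(m\theta^2+n)$.

By (F2), the means of a $1$-Lipschitz function under the components lie in an interval of length $O(\sqrt{s(m\theta^2+n)})$. Combine (F2) within components with Hoeffding's lemma across components. The resulting variance proxy is $Cs(m\theta^2+n)$, which is at most $\Lambda s$.

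**Step 4. A call sees only a few edges.** We compare the mixture weights in $Q_s(\mathbf y)$. Each is the mass under $\alpha$ multiplied by an $\mathbf a$-factor, a $\mathbf u$-factor and a $b$-factor.

For $\|\mathbf w\|\le\ell$, the ball of radius $2\ell$ has probability at least $1/2$ under $\mathcal N(\mathbf w,\sigma^2\mathbf I)$. Also $|h|\le\tau/2$. Hence the density of $(\mathbf u,b)$ under $\pi_\zeta$, relative to its law at the hub, is at most
$$2e\cdot\exp\Big(\frac{\langle\mathbf w,\mathbf u\rangle-\|\mathbf w\|^2/2}{\sigma^2}\Big)\le2e^{4n+1}.\tag{A.4}$$

*High noise: $s\ge s_*$.* Let $\mathbb E_j$ denote expectation under the Gaussian proportional to $e^{\kappa a^2/4-(a-y_j)^2/2s}P_0(da)$. By (A.1), its variance is at least $s_*/2$. Put $Z=\cos\omega a$. Whatever the value of $y_j$,
$$|\mathbb E_jZ|\le e^{-n/4}\le\beta/20,\qquad\mathbb E_jZ^2\ge0.49.$$
Since $Ze^{-\beta Z}\le Z-\beta e^{-\beta}Z^2$, we get
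$$b_j:=e_0-\frac{\mathbb E_j[Ze^{-\beta Z}]}{\mathbb E_j[e^{-\beta Z}]}\in[\beta/4,\,2].$$

As a function of $t$, the $\mathbf a$-factor is proportional to $\prod_j(1-tb_j)$. Its value at $\theta$ is at most $e^{-m\beta\theta/8}=e^{-5n}$ times its value at any $t\le\theta/2$. By (A.4), all edges together have at most $66e^{-n}$ times the weight of the first half of the gate.

*Low noise: $s<s_*$.* Say that a point $\mathbf u$ with $\|\mathbf u\|\le2\ell$ **touches** the vertex named $\mathbf v$ if $\langle\mathbf v,\mathbf u\rangle>\ell/10$. If it touches $k$ vertices, then summing their names gives $k/10\le2\sqrt{k+k^2/800}$. Hence $k\le800$.

Let $\bar{\mathbf u}$ be the mean of $\mathbf u$ in the hub component of $Q_s(\mathbf y)$. It lies in the ball and depends only on $(\mathbf y,s)$. Consider an edge outside layer $0$ with neither endpoint touched by $\bar{\mathbf u}$. Along it,
$$\langle\mathbf w,\bar{\mathbf u}\rangle\le\ell^2/10,\qquad0.49\ell^2\le\|\mathbf w\|^2\le\ell^2.$$
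This edge has the same $\mathbf a$-factor as the hub. Average the first expression in (A.4) over the hub component, using (F2) and $s\le\sigma^2/20$. The ratio of the remaining factors is at most
$$2e\cdot\exp\Big(\frac{\ell^2}{\sigma^2}(0.1-0.245+0.025)\Big)\le2e\cdot e^{-n/5}.$$
All such edges together have at most $33e^{-n/5}$ times the weight of the hub.

*Definition of $\widetilde Q$.* Keep the components of $Q_s(\mathbf y)$ that belong to the gate, the hub and layer $0$. If $s<s_*$, also keep the edges incident to vertices touched by $\bar{\mathbf u}$. Then renormalize. We have shown that
$$\widetilde Q_s(\mathbf y)\le(1+\delta_0)\,Q_s(\mathbf y),\qquad\delta_0=66e^{-n/5}.$$
The total variation distance and the $\chi^2$ divergence are thus at most $\delta_0$. By Cauchy–Schwarz and Step 3, the means differ by at most $\sqrt{\delta_0\Lambda s}$ and the covariances by at most $C\sqrt{\delta_0}\,\Lambda s$. For large $C_1$, the family is $\gamma$-accurate. This proves part 1.

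**Step 5. Reduction to the maze.** We simulate the algorithm using expansions. For a query with $s<s_*$, the simulator expands the vertices that are touched by $\bar{\mathbf u}$ and were known at the start of the round. It stops if there are more than $800$. For $s\ge s_*$ it expands nothing.

It then builds $\widetilde Q_s(\mathbf y)$ from the returned edges, taking $h=0$ on all of them, and returns this law and a sample from it. It does not need to know any levels, because all edges outside layer $0$ have the same mass under $\alpha$. The simulation is independent of $\varsigma$.

By (A.1), a small enough $c$ in the theorem ensures $T\le H^2/(21600\lambda)$. The number of expansions is at most $N=800BT\le800e^\lambda$. Each of the following events has probability $o(1)$.

1. *A vertex of level at least $H/10$ becomes known.* This follows from Lemma 1.
2. *A point $\bar{\mathbf u}$, or the $\mathbf u$-part of the output, touches a vertex that was unknown when the point was chosen.* Before the conditioning in Step 1, the unknown names are independent and uniform given the graph and the past. By (A.2), the probability is at most $(BT+1)e^{6\lambda}e^{-n/800}$.
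3. *A sample of $\widetilde Q_s(\mathbf y)$ differs from an optimally coupled sample of $Q_s(\mathbf y)$.* The probability is at most $BT\delta_0$.

Outside these events, the simulation coincides with the real execution, and the output touches no vertex of level at least $H/10$.

**Step 6. The error.** Consider a point on an edge in a layer above $H/10$. One endpoint of that edge has $\langle\mathbf v,\mathbf w\rangle\ge0.49\ell$. Since $\ell^2/\sigma^2=2n$, a sample of $\pi_\zeta$ touches this endpoint with probability $1-o(1)$.

These layers have mass $\frac34\cdot\frac9{10}-o(1)$. So $\pi$ gives probability at least $0.6$ to touching a vertex of level at least $H/10$. By Step 5, $\mathbb E\,\mathrm{TV}(\mu,\pi)\ge0.6-o(1)\ge1/2$.

For $|h|\le\tau/2$, the law of $b$ is within a constant factor of the uniform law on $[-\tau,\tau]$. Its mean is odd in $h$ and has derivative $\mathrm{Var}(b)/\tau^2\ge c$. The top quarter of the layers has $\varsigma h\ge\tau/4$, and $\varsigma h\ge0$ everywhere. Therefore $\varsigma\,\mathbb E_\pi b\ge c\tau$.

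Let $\phi(\mathbf x)$ be $b$ clipped to $[-\tau,\tau]$. The simulated output is independent of $\varsigma$, so Step 5 gives $\mathbb E[\varsigma\,\mathbb E_\mu\phi]=o(1)\,\tau$. Since $\phi$ is $1$-Lipschitz,
$$\mathbb E\,W_1(\mu,\pi)\ge\mathbb E\big[\varsigma(\mathbb E_\pi\phi-\mathbb E_\mu\phi)\big]\ge(c-o(1))\,\tau.$$
Together with $\tau\asymp\lambda^{-1/2}$, this proves part 2. ∎

### A.5. Proof of Corollary 1

Let $c_0\le1$ be the constant in the $W_1$ bound of Theorem 3. Put
$$d_0=\Big\lfloor\frac{c_0^2}{8\varepsilon^2\lambda_\varepsilon}\Big\rfloor,\qquad k=\Big\lfloor\frac d{d_0}\Big\rfloor.$$
Then $d_0\le d$. By the upper bound on $\varepsilon$, Theorem 3 applies in dimension $d_0$ with $\Lambda=d_0$, $\gamma=1$ and $\lambda\le2\lambda_\varepsilon$.

Take the product of $k$ independent instances, and fill the remaining coordinates with standard Gaussians. Assumptions (A1) and (A2) are preserved, and $\log M=k\log8\le d$.

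A call to the product prior is one call to each block. With the other blocks fixed, an algorithm for the product is therefore an algorithm for any single block. If it uses at most $c\,\kappa d_0/\lambda_\varepsilon^7$ rounds, Theorem 3 and Jensen's inequality give
$$\mathbb E\,W_2^2(\mu,\pi)\ge\sum_{i=1}^k\big(\mathbb E\,W_1(\mu^{(i)},\pi^{(i)})\big)^2\ge\frac d{2d_0}\cdot\frac{c_0^2}{2\lambda_\varepsilon}\ge2\varepsilon^2d,$$
where $\mu^{(i)}$ and $\pi^{(i)}$ are the marginals on block $i$. Hence some instance has error greater than $\varepsilon\sqrt d$. ∎
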